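# Strength in numbers: the transportation bound for the p-to-q assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the $p$-to-$q$ assignment problem, $np$ green and $nq$ red points with distances obeying the triangle inequality are split into groups of $p$ green and $q$ red points, so as to minimize the sum of the distances within groups. We ask by what factor the optimum can exceed the natural transportation bound. This factor is finite exactly when $p$ and $q$ are coprime. It then lies between $s(p+q-s)$ and twice that number, where $s$ is the inverse of $q$ modulo $p+q$. From Euclid's algorithm we obtain explicit lower and upper bounds that are less than 10% apart for every coprime pair, and that coincide when one of $p,q$ is $1$ modulo the other. The upper bound comes from a polynomial time heuristic. The lower bound holds on star metrics, and even against the set partitioning relaxation. For any fixed number of colors whose multiplicities have greatest common divisor 1, we determine the factor up to a constant in terms of Bézout coefficients.

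**Keywords** Assignment problem · Transportation problem · Integrality gap · Euclidean algorithm · Worst-case analysis

## 1 Introduction

Let $p,q$ be positive integers and $K=p+q$. An instance $I$ of the *$p$-to-$q$ assignment problem* consists of a set $G$ of $np$ green points, a set $R$ of $nq$ red points, and nonnegative symmetric distances $d_{ik}$ that obey the triangle inequality. Distinct points may be at distance zero. A *tuple* consists of $p$ green and $q$ red points, and it costs the sum of its $\binom K2$ distances. We seek a partition into $n$ tuples of minimum total cost $\mathrm{OPT}(I)$.

Counting only the green-red distances leads to the *transportation bound*

$$\mathrm{TB}(I)=\min\Big\{\sum_{i\in R}\sum_{k\in G}d_{ik}x_{ik}\;:\;\sum_{i\in R}x_{ik}=q\ \ (k\in G),\ \ \sum_{k\in G}x_{ik}=p\ \ (i\in R),\ \ x_{ik}\in\{0,1\}\Big\}.\tag{1}$$

A stronger bound is the value $\mathrm{LP}(I)$ of the *set partitioning relaxation*, which gives nonnegative weights to the tuples so that every point is covered with total weight 1. Such weights induce a fractional solution of (1). Transportation polytopes are integral (see Schrijver 2003), and so $\mathrm{TB}(I)\le\mathrm{LP}(I)\le\mathrm{OPT}(I)$.

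Let $\rho(p,q)$ be the least factor such that $\mathrm{OPT}(I)\le\rho(p,q)\,\mathrm{TB}(I)$ for all $I$. Define the integrality gap $\rho^*(p,q)\le\rho(p,q)$ in the same way from $\mathrm{LP}(I)$.

Goossens et al. (2012) proposed the $p$-to-$q$ problem at the end of their study of the two-to-one case, and made two remarks about (1). For $q=1$, a solution of (1) already is a partition, and this *transportation heuristic* has worst-case ratio exactly $p$. For $p=q=2$, the bound can be off by an arbitrary factor. This suggests a question that seems not to have been raised: *for which pairs $(p,q)$ is the transportation bound of any use, and how good is it then?* For $(p,q)=(3,2)$, for instance, a solution of (1) need not resemble a partition at all. We will see that nevertheless $\rho(3,2)=22/3$.

The closest earlier results concern groups in which some color occurs once. With one point of each of $h$ colors, the hub heuristics of Bandelt et al. (1994) come within a factor $2-2/h$ of the sum of the pairwise assignment bounds. In fair clustering, tuples are known as *fairlets*, and Chierichetti et al. (2017) use minimum cost flows to form fairlets with a single minority point. For general proportions, Bercea et al. (2019) round a linear program but violate the proportions slightly, while Dai et al. (2022) keep them exact by means of tree embeddings, at a logarithmic loss. We know of no earlier finite bound on $\rho(p,q)$ or $\rho^*(p,q)$ with $p,q\ge2$.

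### 1.1 Our results

If $p$ and $q$ have a common divisor larger than 1, then $\rho=\rho^*=\infty$. Otherwise let $s\in\{1,\dots,K-1\}$ satisfy $qs\equiv1\pmod K$, and put $t=K-s$. Our main result is

$$st+\max\{\gamma,\delta\}\;\le\;\rho^*(p,q)\;\le\;\rho(p,q)\;\le\;st+\gamma+\delta,\tag{2}$$

where $\gamma,\delta\ge0$ are the explicit sums in (4) below.

- The lower bound holds already on star metrics (Sect. 2).
- The upper bound is achieved in polynomial time by a heuristic that extends the transportation heuristic to all coprime pairs (Sect. 3).
- The upper bound is less than $2st$, and less than $11/10$ times the lower bound. The two agree if $p\equiv1\pmod q$ or $q\equiv1\pmod p$ (Sect. 3.3).
- If a tuple is charged its total distance to a best center, we find the exact factor for all coprime pairs (Sect. 4.1).
- For $h$ colors whose multiplicities have greatest common divisor 1, we determine both ratios up to a factor $O(h^{5/2})$ (Sect. 4.2).

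These are statements about the two relaxations. We do not claim that our heuristic has the best approximation ratio attainable by other means. Table 1 shows how erratically the ratios behave for a fixed tuple size.

**Table 1** The bounds (2) for some pairs with $K=101$, to two decimals

| $(p,q)$ | $s$ | $st$ | Lower bound | Upper bound |
|---|---|---|---|---|
| (51, 50) | 99 | 198 | 386.31 | 386.31 |
| (52, 49) | 33 | 2244 | 3041.39 | 3061.08 |
| (53, 48) | 40 | 2440 | 3119.25 | 3290.99 |
| (67, 34) | 3 | 294 | 567.88 | 567.94 |
| (99, 2) | 51 | 2550 | 2599.49 | 2599.49 |
| (100, 1) | 1 | 100 | 100 | 100 |

### 1.2 Euclid's algorithm on color vectors

We describe a set of points by the vector $u=(g(u),r(u))$ of its numbers of green and red points. The *size* of $u$ is $|u|=g(u)+r(u)$, and its *charge* is $\chi(u)=q\,g(u)-p\,r(u)$. A tuple has vector $P=(p,q)$ and charge 0.

Let $p,q$ be coprime. We use the Stern–Brocot process (see Graham et al. 1994). Start with $(X,Y)=((1,0),(0,1))$. While $\chi(X+Y)\ne0$, let $X+Y$ replace $X$ if its charge is positive, and replace $Y$ otherwise. We call the pairs $(X,Y)$ that occur *brackets*.

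Every bracket has $\det(X,Y)=1$ and $\chi(X)>0>\chi(Y)$. The numbers $\chi(X),-\chi(Y)$ follow the subtractive Euclidean algorithm from $q,p$ down to $1,1$. By Cramer's rule, any pair with $\det(X,Y)=1$ satisfies

$$(1,0)=r(Y)X-r(X)Y,\qquad P=-\chi(Y)X+\chi(X)Y.\tag{3}$$

In particular, the last bracket sums to $P$. During the process, the coordinates of $X$ and the slope $r(X)/g(X)$ never decrease. The same holds for the coordinates of $Y$ and for $g(Y)/r(Y)$.

List the values of $X$, latest first, as $X_1,\dots,X_\ell=(1,0)$, and those of $Y$ as $Y_1,\dots,Y_m=(0,1)$. Write $X_1=(a,b)$, so that $Y_1=(p-a,q-b)$ and $qa-pb=1$. Since $q(a+b)=bK+1$, we have $|X_1|=s$ and $|Y_1|=t$. Put

$$U_j=Y_j-Y_{j+1}\quad(1\le j<m),\qquad V_i=X_i-X_{i+1}\quad(1\le i<\ell).$$

Thus $U_j$ is the value that $X$ had when $Y_j$ was formed, and $V_i$ is the value that $Y$ had when $X_i$ was formed. Finally, define

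$$\gamma=\frac2q\sum_{j=1}^{m-1}r(U_j)\,|U_j|\,|Y_{j+1}|,\qquad\delta=\frac2p\sum_{i=1}^{\ell-1}g(V_i)\,|V_i|\,|X_{i+1}|.\tag{4}$$

Exchanging the colors exchanges $s$ with $t$, and $\gamma$ with $\delta$. For example, for $P=(5,3)$ the process forms $Y_2=(1,1)$, $X_1=(2,1)$ and $Y_1=(3,2)$, which gives $st=15$, $\gamma=4$ and $\delta=4/5$.

## 2 Lower bounds on the integrality gap

In our instances, many points share a *site*, within which all distances are zero. Whenever we give a weight to a kind of tuple, we spread it evenly over all tuples of that kind. Feasibility then only has to be checked for the total of each color at each site.

Suppose first that $c=\gcd(p,q)>1$. Take two sites at distance 1, with vectors $P+P/c$ and $2P-P/c$. Each can be covered fractionally by its own tuples, but not integrally. Hence $\mathrm{LP}(I)=0<\mathrm{OPT}(I)$.

For the rest of this section, $p$ and $q$ are coprime. Put $U_0=P$ and $Y_0=Y_1+P$. Our instance $I$ lives on a star with $pq$ edges of length 1:

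- the center holds $p$ green points;
- every leaf holds a set of points with vector $Y_0$.

Since $\det(P,Y_0)=1$, formula (3) gives $p(1,0)+pq\,Y_0=nP$ with $n=p\,r(Y_0)$. So the instance is valid.

**Lemma 2.1** $\mathrm{LP}(I)\le pq$.

*Proof* For each leaf, give weight $1/(pq)$ to the tuples formed by the $p$ central points and $q$ red points of that leaf. This covers the center, at total cost $pq$. What remains at a leaf is $Y_0-(0,1/p)$. This vector has charge 0, so it is a multiple of $P$ and can be covered inside the leaf at no cost. □

Now fix a partition into tuples. Let $z_{v\tau}$ be the number of points that tuple $\tau$ has at leaf $v$. The matrix $z$ has $pq$ rows with sum $|Y_0|$, and $n$ columns with sum at most $K$. The edge to $v$ separates $z_{v\tau}(K-z_{v\tau})$ pairs of $\tau$. With $f(\theta)=\sum_{v,\tau}\min\{z_{v\tau},\theta\}$, the partition therefore costs

$$\sum_{v,\tau}z_{v\tau}(K-z_{v\tau})=2\int_0^Kf(\theta)\,d\theta-Kf(K).\tag{5}$$

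Minimizing (5) amounts to maximizing a sum of squares under margin constraints, which is NP-hard for general margins (see Liu et al. 2026). For our margins we compare $z$ with a Euclidean construction, using the classical threshold criterion for majorization. Etkind and Lev (2022) use a similar construction, and also a count over connected components, to study arrays with constant margins and smallest support.

Put $N_j=q+r(Y_0)-r(Y_j)$.

**Lemma 2.2** *Let $(X,Y_j)$ be a bracket or the pair $(P,Y_1)$, and let $\theta=\min\{|X|,|Y_j|\}$. Then*

$$f(\theta)\ge p\,\big(\theta N_j+r(X)(|Y_j|-\theta)\big).$$

*Proof* Write $Y=Y_j$. Join row $v$ to column $\tau$ if $z_{v\tau}>\theta$, and consider a connected component with $n_1$ rows and $n_2$ columns. It contains at least $n_1+n_2-1$ entries above $\theta$. Its rows sum to $n_1|Y_0|$, of which at most $n_2K$ lies in its own columns. The rest lies in entries of value at most $\theta$. Hence its rows contribute at least

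$$\theta(n_1+n_2-1)+\max\{0,\;n_1|Y_0|-n_2K\}\tag{6}$$

to $f(\theta)$.

As $\det(X,Y)=1$, there are integers $\lambda,\mu$ with $n_1Y_0-n_2P=\lambda Y-\mu X$. At least one of them is positive. Indeed, taking charges gives $n_1=-\lambda\chi(Y)+\mu\chi(X)$. If $\lambda,\mu\le0$, then $n_1=0$ and the component is a single column, in which case (3) gives the contradiction $\mu=-\chi(Y)>0$.

We claim that

$$\min\{\lambda|Y|,\mu|X|\}\le\theta(\lambda+\mu-1).\tag{7}$$

If $\lambda,\mu\ge1$, the left side is at most $\theta\max\{\lambda,\mu\}$, which suffices. If $\mu\le0<\lambda$, then $\mu|X|\le\mu\theta\le\theta(\lambda+\mu-1)$. The case $\lambda\le0<\mu$ is symmetric.

The maximum in (6) equals $\lambda|Y|-\min\{\lambda|Y|,\mu|X|\}$. By (7), the quantity (6) is thus at least

$$\theta(n_1+n_2-\mu)+\lambda(|Y|-\theta).$$

We sum this over all components. The numbers $n_1+n_2$ add up to $p(q+r(Y_0))$. The vectors $n_1Y_0-n_2P$ add up to $-p(1,0)$. By (3), the $\lambda$'s therefore add up to $p\,r(X)$, and the $\mu$'s to $p\,r(Y)$. The lemma follows. □

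**Lemma 2.3** $\mathrm{OPT}(I)\ge pq\,(st+\gamma)$.

*Proof* Let $b_j=r(U_j)$ for $0\le j<m$, and let $b_m=0$. Then $q=b_0\ge b_1\ge\dots\ge b_m$. Take $q$ rods of length $|Y_0|$. In rounds $j=0,\dots,m-1$, cut $b_j$ rods of length $|Y_j|$ into two rods of lengths $|U_j|$ and $|Y_{j+1}|$. For $j\ge1$, the rods to be cut are taken among the $b_{j-1}$ second parts from the previous round. Let $f^*(\theta)$ be the sum of $\min\{x,\theta\}$ over the final rod lengths $x$, all of which are at most $K$. We show that $f\ge pf^*$ on $[0,K]$.

Let $1\le j\le m$. After round $j-1$ there are $q+b_0+\dots+b_{j-1}=N_j$ rods. Only $b_j$ of them, each of length $|Y_j|$, are cut again. Consequently

$$f^*(\theta)\le\theta(N_j-b_j)+b_j|Y_j|=\theta N_j+b_j(|Y_j|-\theta).\tag{8}$$

The function $f$ is concave, and $f^*$ is piecewise linear with breakpoints at the final rod lengths. Both vanish at 0. So it suffices to check the final rod lengths, and there are three cases.

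- $\theta=|U_0|=K$. Then $f(K)=pq|Y_0|=pf^*(K)$.
- $\theta=|U_j|$ with $1\le j<m$. Apply Lemma 2.2 to the bracket $(U_j,Y_j)$, and compare with (8).
- $\theta=|Y_j|$ with $1\le j\le m$ and $b_{j-1}>b_j$. Here $|Y_j|\le|U_{j-1}|$. This is clear for $j=1$ and $j=m$, and in the other cases $U_{j-1}-U_j$ is a positive multiple of $Y_j$. Apply Lemma 2.2 to $(U_{j-1},Y_j)$, and compare with (8).

Identity (5) also holds for the rods, with $f^*$ in place of $f$. Hence the partition costs at least $p$ times the sum of $x(K-x)$ over the final rods. After round 0 this sum equals $q\,st$, and round $j\ge1$ increases it by $2b_j|U_j||Y_{j+1}|$. Its final value is $q(st+\gamma)$. □

Lemmas 2.1 and 2.3, and their counterparts with the colors exchanged, prove the following.

**Theorem 2.4** *If $\gcd(p,q)>1$, then $\rho^*(p,q)=\infty$. If $\gcd(p,q)=1$, then $\rho^*(p,q)\ge st+\max\{\gamma,\delta\}$, even on star metrics.*

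## 3 The Euclid heuristic

Throughout this section, $p$ and $q$ are coprime and $I$ is an arbitrary instance. Our heuristic EU starts from an optimal solution of (1). We view it as a bipartite graph with edge set $E$, in which green points have degree $q$ and red points have degree $p$. For $S\subseteq E$, let $d(S)$ be the total length of $S$ and $\deg_S(v)$ the degree of $v$ in $S$. Thus $d(E)=\mathrm{TB}(I)$.

The heuristic builds tuples out of *packets*, which are sets of points whose vector, or *type*, is some $X_i$ or $Y_j$. Ideally, every edge would carry one packet of type $X_1$ toward its red end, or one of type $Y_1$ toward its green end. On some edges this packet will have to travel in smaller parts. We first choose these edges.

### 3.1 Selecting the edges

**Lemma 3.1** *In polynomial time one can find disjoint sets $A,B\subseteq E$ and chains $A\supseteq A_1\supseteq\dots\supseteq A_{m-1}$ and $B\supseteq B_1\supseteq\dots\supseteq B_{\ell-1}$ with the degrees*

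| | $A$ | $A_j$ | $B$ | $B_i$ |
|---|---|---|---|---|
| green point | $=b$ | $=r(U_j)$ | $\le q-b$ | $\le r(V_i)$ |
| red point | $\le a$ | $\le g(U_j)$ | $=p-a$ | $=g(V_i)$ |

*and such that*

$$\sum_j2|U_j||Y_{j+1}|\,d(A_j)+\sum_i2|V_i||X_{i+1}|\,d(B_i)\le(\gamma+\delta)\,d(E).\tag{9}$$

*Proof* We read $0/0$ as $0$. Note that $b=0$ implies $\gamma=0$, and $p-a=0$ implies $\delta=0$.

Assign every edge to at most one of its ends, so that each green point receives $b$ edges and each red point receives $p-a$ edges. Let $A$ and $B$ consist of the edges assigned to green and to red points, respectively. Choose the assignment that minimizes

$$\frac{q\gamma}{b}\,d(A)+\frac{p\delta}{p-a}\,d(B).\tag{10}$$

This is a transportation problem. Giving the fractions $b/q$ and $(p-a)/p$ of every edge to its green and red end is feasible, because these fractions sum to $1-1/(pq)$. Hence an integral solution exists in which (10) is at most $(\gamma+\delta)\,d(E)$. The upper bounds on the degrees in $A$ and $B$ follow from disjointness.

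Next, let $X$ and $X'$ be values of the first member of a bracket, with $X'$ not later than $X$. Suppose that $S\subseteq E$ has green degrees $r(X)$ and red degrees at most $g(X)$. Give each edge of $S$ the weight $\omega=r(X')/r(X)\le1$. The weighted green degrees are $r(X')$. The weighted red degrees are at most $\omega\,g(X)\le g(X')$, by the monotonicity of slopes. A capacitated transportation problem thus yields $S'\subseteq S$ with green degrees $r(X')$, red degrees at most $g(X')$, and $d(S')\le\omega\,d(S)$.

Apply this step along $X_1,U_1,\dots,U_{m-1}$, starting from $A$. We obtain the sets $A_j$, with $d(A_j)\le d(A)\,r(U_j)/b$. Symmetrically, we obtain the sets $B_i$, with $d(B_i)\le d(B)\,g(V_i)/(p-a)$. By (4), the left side of (9) is at most (10). □

### 3.2 Assembling the tuples

A packet of type $Y_j$ with $j<m$ is assembled from packets of types $U_j$ and $Y_{j+1}$. A packet of type $X_i$ with $i<\ell$ is assembled from types $V_i$ and $X_{i+1}$. A tuple is assembled from types $X_1$ and $Y_1$. For the bookkeeping we use formal sums of symbols $[u]$, one for each type. The effect of an assembly on the stock of packets is then

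$$\partial Y_j=[Y_j]-[U_j]-[Y_{j+1}],\qquad\partial X_i=[X_i]-[V_i]-[X_{i+1}].$$

We put the following loads on the edges.

- An edge $e\in A$ carries $[Y_1]-\sum_{j:\,e\in A_j}\partial Y_j$ from its red end to its green end.
- An edge $e\notin A$ carries $[X_1]-\sum_{i:\,e\in B_i}\partial X_i$ from its green end to its red end.

Since the sets are nested, these sums telescope and have nonnegative coefficients. For instance, an edge that lies in exactly the sets $A,A_1,\dots,A_k$ carries $[U_1]+\dots+[U_k]+[Y_{k+1}]$.

**Lemma 3.2** *For any sets with the inclusions and degrees of Lemma 3.1, the points can be assembled into $n$ tuples in polynomial time, in such a way that the packets crossing each edge form part of its load.*

*Proof* Follow the expression $r(Y)[X]-r(X)[Y]$ through the brackets. It starts as $[(1,0)]$. It increases by $r(V_i)\,\partial X_i$ when $X_i$ is formed, and decreases by $r(U_j)\,\partial Y_j$ when $Y_j$ is formed. Treating $g(X)[Y]-g(Y)[X]$ in the same way, we obtain

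$$[(1,0)]+\sum_ir(V_i)\,\partial X_i-\sum_jr(U_j)\,\partial Y_j=(q-b)[X_1]-b[Y_1],\tag{11}$$

$$[(0,1)]+\sum_jg(U_j)\,\partial Y_j-\sum_ig(V_i)\,\partial X_i=a[Y_1]-(p-a)[X_1].\tag{12}$$

At a green point $v$, we plan $r(V_i)-\deg_{B_i}(v)\ge0$ assemblies of type $X_i$, for every $i<\ell$. The incoming and outgoing loads at $v$ are

$$b[Y_1]-\sum_jr(U_j)\,\partial Y_j\qquad\text{and}\qquad(q-b)[X_1]-\sum_i\deg_{B_i}(v)\,\partial X_i.$$

By (11), the point $v$ itself, the incoming load and the effect of the assemblies add up to exactly the outgoing load.

At a red point $v$, we plan $g(U_j)-\deg_{A_j}(v)\ge0$ assemblies of type $Y_j$, for every $j<m$. With $k=\deg_A(v)$, the incoming and outgoing loads are

$$(p-k)[X_1]-\sum_ig(V_i)\,\partial X_i\qquad\text{and}\qquad k[Y_1]-\sum_j\deg_{A_j}(v)\,\partial Y_j.$$

By (12), the same balance now leaves a surplus of $(a-k)([X_1]+[Y_1])$. We plan to turn it into $a-k\ge0$ tuples.

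Thus, for each type $u$, the coefficients of $[u]$ in the loads form an integral flow from the places where such packets originate to the places where they are needed as parts. Decompose this flow into paths and cycles, and discard the cycles. Now treat the types in order of increasing size. When type $u$ is reached, the parts of its packets have been delivered, so we assemble these packets and send them along the paths. Every packet is used exactly once, and hence every point ends up in exactly one tuple. □

Heuristic EU returns this partition. By the triangle inequality, the distance between two points of a tuple is at most the total distance traveled by the packets that contain exactly one of them. A packet of type $u$ is counted in this way for $c(u)=|u|(K-|u|)$ pairs. We have

$$c(X_1)=c(Y_1)=st,\qquad c(u)+c(u')-c(u+u')=2|u||u'|.$$

Summing over the loads and applying (9) gives

$$\mathrm{EU}(I)\le st\,d(E)+\sum_j2|U_j||Y_{j+1}|\,d(A_j)+\sum_i2|V_i||X_{i+1}|\,d(B_i)\le(st+\gamma+\delta)\,d(E).$$

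There are at most $K$ types, so the running time is polynomial even if $p$ and $q$ belong to the input. For $q=1$ every green point simply moves to its red neighbor, and EU is the transportation heuristic. We have arrived at the following result.

**Theorem 3.3** *For coprime $p$ and $q$, heuristic EU finds in polynomial time a partition of cost at most $(st+\gamma+\delta)\,\mathrm{TB}(I)$.*

### 3.3 Comparing the two bounds

From $|Y_j|=|U_j|+|Y_{j+1}|$ we get

$$\sum_{j=1}^k2|U_j||Y_{j+1}|=t^2-|Y_{k+1}|^2-\sum_{j=1}^k|U_j|^2\qquad(0\le k<m).\tag{13}$$

As $U_j$ has positive charge, $r(U_j)/q<|U_j|/K\le|U_1|/K$. This and the symmetric argument give

$$\gamma\le\frac{|U_1|}{K}\big(t^2-|U_1|^2\big)\ \text{ if }m>1,\qquad\delta\le\frac{|V_1|}{K}\big(s^2-|V_1|^2\big)\ \text{ if }\ell>1.\tag{14}$$

If $m=1$ then $\gamma=0$, and if $\ell=1$ then $\delta=0$. Since $|U_1|\le s$ and $|V_1|\le t$, we conclude that $\gamma+\delta<(st^2+ts^2)/K=st$.

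For a finer comparison, assume by symmetry that $s\le t$. If $s=1$, then $q=1$ and $\delta=0$. So let $s\ge2$, and put $w=|V_1|<s$. The later member of a bracket is the larger one, so $Y_1=V_1+kX_1$ for some $k\ge1$. In particular $t\ge s+w$. With $x=w/s$, inequality (14) yields

$$\frac{\delta}{st}\le\frac{w(s^2-w^2)}{s(s+w)(2s+w)}=\frac{x(1-x)}{2+x}<\frac19,$$

where the last step is $9x^2-8x+2>0$. Hence $\eta=\min\{\gamma,\delta\}<st/9$. The quotient of the two bounds in (2) is at most $1+\eta/(st+\eta)<11/10$.

In the same situation we have $U_1=\dots=U_k=X_1$ and $b\ge1$. From $qs=bK+1$ we get $b/q\ge s/(K+1)$, and then (13) gives

$$\gamma\ge\frac bq\,(t^2-ks^2-w^2)\ge\frac{s}{K+1}\,t(t-s).$$

Finally, drop the assumption $s\le t$ and let $p=kq+1$ for an integer $k\ge0$. The process first raises $Y$ to $(k,1)$ while $X=(1,0)$. It then adds $(k,1)$ to $X$ exactly $q-1$ times. Therefore $t=k+1$, $\gamma=0$, and

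$$\delta=\frac{2k(k+1)}p\sum_{i=0}^{q-2}\big(1+i(k+1)\big)=\frac{k(k+1)(q-1)(K-2k-1)}p.$$

Together with Theorems 2.4 and 3.3, these estimates prove our main theorem.

**Theorem 3.4** *Let $p$ and $q$ be coprime. Then (2) holds, and moreover:*

*(i) The upper bound in (2) is less than $2st$, and less than $11/10$ times the lower bound.*

*(ii) If $p,q\ge2$, then $\rho^*(p,q)\ge\Big(2-\dfrac{2\min\{s,t\}+1}{K+1}\Big)st$.*

*(iii) If $p=kq+1$ for an integer $k\ge0$, then*

$$\rho(p,q)=\rho^*(p,q)=(k+1)(K-k-1)+\frac{k(k+1)(q-1)(K-2k-1)}{p}.$$

Both constants in $st\le\rho<2st$ are therefore best possible. The first is attained for $q=1$, and the second is approached along $p=q+1$.

## 4 Two variants

### 4.1 Median costs

In fair clustering, a tuple $\tau$ is usually charged $\min_v\sum_{i\in\tau}d_{iv}$, where the center $v$ ranges over all points. Let $\mathrm{MED}(I)$ be the optimum under these costs. Let $p,q$ be coprime, and name the colors so that $s\le t$.

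Run EU, but minimize $d(A)$ in place of (10), so that $d(A)\le(b/q)\,d(E)$. As the center of a tuple, take the place where it is assembled. An edge is crossed by at most $t$ points if it lies in $A$, and by at most $s$ points otherwise. The cost is thus at most $(s+(t-s)b/q)\,\mathrm{TB}(I)$.

Conversely, take the star instance of Sect. 2, for which $\mathrm{TB}(I)\le pq$. If $k_v$ tuples have their center at leaf $v$, then at least $|K+t-k_vK|$ points cross the edge to $v$. This is at least $t-(k_v-1)(t-s)$, since equality holds for $k_v=1,2$ and convexity covers all other integers. As $\sum_vk_v\le n=p(2q-b)$, we obtain

$$\mathrm{MED}(I)\ge pq\,t-(t-s)\,p(q-b)=pq\,\big(s+(t-s)b/q\big).$$

So for median costs the two bounds always meet.

**Theorem 4.1** *Let $p,q$ be coprime with $s\le t$. The least constant $C$ such that $\mathrm{MED}(I)\le C\cdot\mathrm{TB}(I)$ for all instances is $s+(t-s)b/q$.*

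### 4.2 More colors

We return to the original costs and allow $h\ge2$ colors. A tuple now has a vector $P=(p_1,\dots,p_h)$ of positive integers with sum $K$. Let $\mathrm{TB}(I)$ be the sum of the bounds (1) over all pairs of colors, and define $\rho^*(P)\le\rho(P)$ as before.

If the $p_i$ have a common divisor larger than 1, the two-site example of Sect. 2 gives $\rho^*(P)=\infty$. Otherwise let $c\in\mathbb Z^h$ be a *shortest Bézout vector*, that is, a solution of $c\cdot P=1$ with minimum Euclidean norm $\beta$.

*The upper bound.* For a function $\nu$ on the points with sum zero, let $W(\nu)$ be the minimum cost of a flow with supplies $\nu$. This is a seminorm. Let $\mu_i$ be the indicator function of color $i$. The function $y=\sum_ic_i\mu_i$ is integral, has sum $n$, and satisfies $\mu_j-p_jy=\sum_ic_i(p_i\mu_j-p_j\mu_i)$. Therefore

$$D:=\sum_jW(\mu_j-p_jy)\le\sum_{i<j}(|c_i|+|c_j|)\,W(p_i\mu_j-p_j\mu_i)\le\sqrt2\,\beta\,\mathrm{TB}(I).$$

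We would like to open $y(v)$ centers at each point $v$, but $y$ may be negative. Write $y=y^+-y^-$ for its positive and negative parts, and let $\mu=\sum_j\mu_j$. Then $y^+$ can be transported to $y^-+\mu/K$ at cost $W(y-\mu/K)\le D/K$. In particular, the demands $y^-$ can be served from the supplies $y^+$ at cost at most $D/K$, and this can be done integrally.

The unused supplies form an integral function $y'\ge0$ with sum $n$ and $W(y-y')\le D/K$. Hence $\sum_jW(\mu_j-p_jy')\le2D$. Open $y'(v)$ centers at each $v$, and send $p_j$ points of color $j$ to every center, over a total distance of at most $2D$. The resulting tuples cost at most $2(K-1)D\le3K\beta\,\mathrm{TB}(I)$.

*The lower bound.* We use the following theorem of Håstad (1988). If $\Lambda$ is a lattice of full rank in a $k$-dimensional Euclidean space and $x\notin\Lambda$, then the dual lattice contains a vector $v\ne0$ with

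$$\frac{\operatorname{dist}(x\cdot v,\mathbb Z)}{\|v\|_2}\ge\frac{\operatorname{dist}(x,\Lambda)}{6k^2+1}.$$

Take $\Lambda=\mathbb Z^h\cap P^\perp$, whose dual is the orthogonal projection of $\mathbb Z^h$ onto $P^\perp$. Let $x$ be the projection of $c$. Then $\operatorname{dist}(x,\Lambda)^2=\beta^2-\|P\|_2^{-2}\ge\beta^2/2$. Write the resulting dual vector as $v=z-\theta P$ with $z\in\mathbb Z^h$ and $|\theta|\le1/2$. Since $x\cdot v=c\cdot z-\theta$, we get

$$\frac{|\theta|}{\|v\|_1}\ge\frac{\beta}{9h^{5/2}}.\tag{15}$$

Consider two sites at distance 1, with vectors $MP+z$ and $MP-z$ for a large integer $M$. For each color $i$, give weight $|v_i|$ to the tuples that have one point of color $i$ at one site and all other points at the other site. The lone point lies at the first site if $v_i>0$, and at the second site otherwise. What remains at either site is a multiple of $P$. Hence $\mathrm{LP}(I)\le K\|v\|_1$.

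A tuple whose part at the first site has vector $u$ costs at least $\frac K2\min\{\|u\|_1,\|u-P\|_1\}$. Summing over a partition gives

$$\mathrm{OPT}(I)\ge\frac K2\min_{k\in\mathbb Z}\|z-kP\|_1\ge\frac K2\big(|\theta|K-\|v\|_1\big).$$

Thus $3\rho^*(P)\ge2\rho^*(P)+1\ge K|\theta|/\|v\|_1$. With (15), this completes the proof of our last theorem.

**Theorem 4.2** *For $h\ge2$ colors, $\rho(P)$ and $\rho^*(P)$ are finite if and only if $\gcd(p_1,\dots,p_h)=1$. In that case*

$$\frac{K\beta}{27\,h^{5/2}}\le\rho^*(P)\le\rho(P)\le3K\beta.$$

For example, $P=(6,10,15)$ has a finite ratio, although every pair of its colors has an infinite one.

## 5 Conclusion

The two remarks of Goossens et al. (2012) are instances of one rule. The transportation bound fails for $(2,2)$ because of the common divisor, and its ratio for $(p,1)$ is as small as $p$ because the modular inverse is 1. For every coprime pair, passing to the far larger set partitioning relaxation improves the worst case by less than 10%.

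The following questions remain open.

- What is the exact value of $\rho(p,q)$ when $\gamma$ and $\delta$ are both positive? The smallest such case is $19\le\rho(5,3)\le19.8$.
- Is $\rho(p,q)=\rho^*(p,q)$ for all coprime pairs?
- What is the correct dependence on $h$ in Theorem 4.2?
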